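# Self-learning as a way to replace the teacher in weighted voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted voting is studied for independent channels whose reliabilities are at least 1/2 and vary in time at any speed and with any memory. Self-learning, in which no transmitted symbol is ever disclosed, is compared with the best learning with a teacher who discloses each symbol after the decision. The teacher is shown to be worth at most one channel. Up to an absolute constant factor, self-learning makes no more errors than learning with a teacher makes without its currently best channel. When there are many informative channels and none is nearly perfect, no channel is lost and the factor tends to 1. The exact worst-case order of this convergence is found. If the statistics of the channels are unknown, one additive term appears, and it is sublinear in time for every stationary system.

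## 1. Introduction

Condorcet [1] showed that a vote of many independent jurors can be far more reliable than any one of them, and von Neumann [2] used this fact to build reliable automata from unreliable parts. Voters of unequal reliability should have unequal weights, and the weights have to be learned. Pierce [3] proposed to learn them without test signals, by comparing each channel with the output of the system itself. Zuev and Ivanov [4] turned this principle into a simple algorithm and studied its limits for constant reliabilities. They also pointed to rapidly changing channels as a situation that calls for self-learning. This raises the question answered here: how much reliability is lost, in a changing environment, because the teacher is absent?

For constant reliabilities much is now known, mostly under the name of the Dawid–Skene model [5]. The reliabilities can be estimated from the votes alone [6], and with enough data the optimal error exponent is attained [7]. On certain sparse random assignments of voters to questions, belief propagation matches a decoder helped by true answers [8]. Bonald and Combes [9] gave an online rule with a bounded expected number of excess errors.

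Less is known for changing reliabilities. Bonald and Combes [9] estimate reliabilities drifting at speed $\sigma$ with an error of order $\sigma^{1/3}$. Mazzetto et al. [10] choose the averaging window without knowing the speed, provided that all reliabilities stay away from 1/2. These bounds become uninformative under rapid variation, although the error probability of the vote may still be exponentially small in the number of channels. Liu and Helmbold [11] compete with the best single voter, under a calibration assumption on the scores that replace the true answers.

We compare the numbers of errors directly. Let $N_{\rm self}$ and $N_{\rm teach}$ be the expected numbers of errors without and with a teacher. Let $N^-_{\rm teach}$ be the latter number when the vote of the currently best channel is withheld. If the statistics of the noise are known, we construct a procedure with

$$N_{\rm self}\le C\,N^-_{\rm teach}.$$

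The constant $C$ is absolute and there is no additive term. The number of channels, the length of the transmission, and the speed and memory of the variation are arbitrary. If the reliabilities $p_i$ stay away from 1 and $\sum_i(2p_i-1)^2\ge K$ at all times, we obtain

$$N_{\rm self}\le(1+O(1/K))\,N_{\rm teach}.$$

The withheld channel is necessary in the first bound, and the order $1/K$ is exact in the second. To our knowledge, no comparison of this kind was known for channels with general memory.

Two ideas are borrowed. The use of one group of channels as a noisy teacher for another comes from the co-training of Blum and Mitchell [12]. The analysis of mixture predictors by the chain rule for relative entropy is standard in information theory [13, 14]. The main new tools are two inequalities for weighted voting whose constants do not depend on the number of channels.

Section 2 describes the model, and Section 3 proves the two inequalities. Section 4 contains the main theorem, including the case of unknown statistics. Section 5 treats many informative channels. Section 6 gives the lower bounds.

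## 2. Multichannel system with memory

At time $t=1,2,\dots$ a symbol $z(t)\in\{-1,1\}$ is sent through $n$ channels, and the vector $y(t)=z(t)\xi(t)$ is received. The sequence of noise vectors $\xi(t)\in\{-1,1\}^n$ is independent of the symbols.

For $p\in[\frac12,1]^n$, let $\mu_p$ be the law on $\{-1,1\}^n$ with independent coordinates, the $i$th being equal to 1 with probability $p_i$. For any law $\lambda$ on the cube write $\bar\lambda(y)=\lambda(-y)$. For an equiprobable symbol, the received vector has the law

$$P_p=\tfrac12(\mu_p+\bar\mu_p).$$

**Definition 1.** A law $Q$ of the noise sequence is *admissible* if, for each $t$, the conditional law of $\xi(t)$ given $\xi(1),\dots,\xi(t-1)$ is $\mu_{p(t)}$. Here $p(t)\in[\frac12,1]^n$ may be any function of $t$ and the past noise.

The main example is the following. Each channel has its own hidden random sequence of reliabilities in $[\frac12,1]$, with an arbitrary law. These sequences are mutually independent, and given them all errors are independent. Then $p_i(t)$ is the conditional mean of the hidden reliability of channel $i$ given its past errors. This covers Markov bursts, fading, ageing and every nonrandom drift. Definition 1 also lets past errors in one channel affect the others.

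Let $f_p(y)$ be the sign of $\mu_p(y)-\bar\mu_p(y)$, with ties resolved by the first coordinate of $y$. This function is monotonic and self-dual, that is, $f_p(-y)=-f_p(y)$. When all $p_i<1$, it is the optimal weighted vote [3, 4], with weights

$$w_i=\tfrac12\ln\frac{p_i}{1-p_i}.$$

Its error probability is

$$\varepsilon(p)=\mu_p\{f_p=-1\}=\tfrac12\sum_y\min(\mu_p(y),\bar\mu_p(y)).$$

For $A\subseteq[n]=\{1,\dots,n\}$, let $f_{p,A}$ and $\varepsilon_A(p)$ be the same objects for the channels in $A$ alone, with $\varepsilon_\emptyset=\frac12$. Put

$$\varepsilon^-(p)=\max_i\varepsilon_{[n]\setminus\{i\}}(p).$$

The maximum is attained by removing a most reliable channel, since a worse channel can be simulated from a better one. The inequality $\min(ab,a'b')\ge\min(a,a')\min(b,b')$ gives

$$\varepsilon_{A\cup G}(p)\ge2\varepsilon_A(p)\varepsilon_G(p)\quad\text{for disjoint }A,G.\tag{1}$$

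In particular,

$$\varepsilon^-(p)\le\frac{\varepsilon(p)}{2(1-M)}\quad\text{if all }p_i\le M<1.\tag{2}$$

A procedure *with a teacher* decides on $z(t)$ from $y(1),\dots,y(t)$ and $z(1),\dots,z(t-1)$, so it knows the past noise. For independent equiprobable symbols, the best such procedure knows $Q$ and applies $f_{p(t)}$. For a transmission of length $T$ we therefore define

$$N_{\rm teach}=\mathbb E\sum_{t=1}^T\varepsilon(p(t)),\qquad N^-_{\rm teach}=\mathbb E\sum_{t=1}^T\varepsilon^-(p(t)).$$

A *self-learning* procedure sees only $y(1),\dots,y(t)$, and $N_{\rm self}$ is its expected number of errors. Our procedures output $f_t(y(t))$, where $f_t$ is self-dual and depends only on the unordered pairs $\{y(s),-y(s)\}$, $s<t$. Such a procedure errs exactly when $f_t(\xi(t))=-1$. Our upper bounds therefore hold for every transmitted sequence.

We write $\mathrm{KL}(P\|R)=\sum P\ln(P/R)$ and $h(P,R)=\sum(\sqrt P-\sqrt R)^2$. Recall that $\sqrt h$ is a metric, that $h\le\mathrm{KL}$, and that for every set $X$

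$$\big(\sqrt{P(X)}-\sqrt{R(X)}\big)^2\le\sum_{y\in X}\big(\sqrt{P(y)}-\sqrt{R(y)}\big)^2.\tag{3}$$

## 3. The probabilistic properties of optimal voting

The information which the teacher supplies in one step is the conditional entropy of the symbol given the votes:

$$H(p)=\sum_{y:\,\mu_p(y)>0}\mu_p(y)\ln\Big(1+\frac{\bar\mu_p(y)}{\mu_p(y)}\Big).$$

Fano's inequality bounds it by a quantity of order $\varepsilon\ln(1/\varepsilon)$. For voting, the logarithm can be exchanged for one channel.

**Theorem 1.** *For every $p\in[\frac12,1]^n$ we have $H(p)\le8\varepsilon^-(p)$.*

The proof uses a form of the classical reflection principle. Let $\mathbb E_0$ denote the mean over the uniform law on the cube, and let $S=\sum_iw_iy_i$.

**Lemma 1.** *If $0\le w_i\le W$ for all $i$, then for every real $x$*

$$\mathbb E_0e^{-|S-x|}\le e^W\,\mathbb E_0e^{-|S|}.$$

**Proof.** By symmetry assume $x\ge0$. The case $x\le W$ follows from the triangle inequality, so let $x>W$.

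Let $k$ be the first index at which the partial sum $S_k=\sum_{i\le k}w_iy_i$ is at least $(x-W)/2$. Then $|2S_k-x|\le W$. Reverse the signs of $y_{k+1},\dots,y_n$. The new sum $S^*=2S_k-S$ satisfies $|S^*|\le W+|S-x|$.

If there is no such $k$, leave $y$ unchanged. Then $S^*=S<x/2$, and the same inequality holds. The transformation is an involution of the cube, so $S^*$ and $S$ have the same law. □

**Proof of Theorem 1.** By continuity assume that all $p_i<1$. With $B=\prod_i(\cosh w_i)^{-1}$ we have

$$\mu_p(y)=2^{-n}Be^{S},\qquad\varepsilon(p)=\tfrac12B\,\mathbb E_0e^{-|S|}.\tag{4}$$

Thus $H(p)=B\,\mathbb E_0\varphi(S)$, where $\varphi(s)=e^s\ln(1+e^{-2s})$. For $s\ge0$ we have $\varphi(s)\le e^{-s}$ and $\varphi(-s)\le(2s+1)e^{-s}$. Since $S$ is symmetric,

$$H(p)\le B\,\mathbb E_0\big[(1+|S|)e^{-|S|}\big]=B\int_{-\infty}^\infty e^{-|x|}\,\mathbb E_0e^{-|S-x|}\,dx.$$

Let $w_j$ be a largest weight and $S'=S-w_jy_j$. Fix $y_j$ and apply Lemma 1 to $S'$ with $W=w_j$. This gives

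$$H(p)\le2Be^{w_j}\,\mathbb E_0e^{-|S'|}\le4B\cosh w_j\;\mathbb E_0e^{-|S'|}=8\varepsilon_{[n]\setminus\{j\}}(p).\qquad\square$$

The reliabilities cannot always be recovered from the law of the votes. The next theorem shows that their recovery is unnecessary. Any reliable system which explains the votes supplies good weights.

**Theorem 2.** *For all $p,r\in[\frac12,1]^n$,*

$$\mu_p\{f_r=-1\}\le8\varepsilon^-(p)+24\varepsilon^-(r)+36\,h(P_p,P_r).$$

**Proof.** Write $h=h(P_p,P_r)$. Both laws are invariant under $y\mapsto-y$, so a set $X$ disjoint from $-X$ contributes at most $h/2$ to the sum defining $h$. For such a set, (3) gives

$$\mu_p(X)\le2P_p(X)\le4P_r(X)+2h.\tag{5}$$

*1. Choice of a teaching group.* We may assume $\varepsilon^-(p)\le\frac14$, since otherwise the assertion is trivial. Let $k$ be the least index with

$$\min\big(\varepsilon_{[k]}(p),\varepsilon_{[k]}(r)\big)\le\tfrac14.$$

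Then $1\le k\le n-1$. Put $G=[k]$ and $A=[n]\setminus G$. Both error probabilities on $[k-1]$ exceed $\frac14$. Applying (1) to $[k-1]$ and $A$, whose union omits only channel $k$, we obtain

$$\varepsilon_A(p)\le2\varepsilon^-(p),\qquad\varepsilon_A(r)\le2\varepsilon^-(r).\tag{6}$$

*2. Disagreement on the remaining channels.* Let

$$X=\{f_{p,A}=1,\ f_{r,A}=-1\}.$$

This set depends only on the coordinates in $A$ and is disjoint from $-X$.

Suppose first that $\varepsilon_G(p)\le\frac14$. The mean $\rho$ of $g=f_{p,G}$ under $\mu_p$ is then at least $\frac12$. Put $a=\mu_p(X)$ and $b=\bar\mu_p(X)$, so that $a\ge b$ and $b\le\varepsilon_A(p)$. Independence of the groups $G$ and $A$ gives

$$u_\pm:=P_p(X\cap\{g=\pm1\})=\tfrac14\big(a+b\pm\rho(a-b)\big).$$

The analogous formula holds for $v_\pm:=P_r(X\cap\{g=\pm1\})$. The mean of $g$ under $\mu_r$ is nonnegative, because $g$ is monotonic and self-dual and all $r_i\ge\frac12$. Also $\mu_r(X)\le\bar\mu_r(X)$, because $f_{r,A}=-1$ on $X$. Hence $v_+\le v_-$. By (3) and the Cauchy–Schwarz inequality,

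$$\sqrt{u_+}-\sqrt{u_-}\le|\sqrt{u_+}-\sqrt{v_+}|+|\sqrt{v_-}-\sqrt{u_-}|\le\sqrt h.$$

Multiply this by $\sqrt{u_+}+\sqrt{u_-}\le\sqrt{a+b}$ and use $u_+-u_-\ge(a-b)/4$. We get

$$a-b\le4\sqrt{h(a+b)}\le\tfrac12(a+b)+8h.$$

Therefore

$$\mu_p(X)\le3\varepsilon_A(p)+16h.\tag{7}$$

If instead $\varepsilon_G(r)\le\frac14$, exchange $p$ and $r$, which replaces $X$ by $-X$. The same argument gives $\mu_r(-X)\le3\varepsilon_A(r)+16h$ and $\bar\mu_r(-X)\le\varepsilon_A(r)$. So $P_r(X)\le2\varepsilon_A(r)+8h$, and (5) yields

$$\mu_p(X)\le8\varepsilon_A(r)+34h.\tag{8}$$

*3. Return to the full vote.* Let $Y=\{f_{r,A}=1,\ f_r=-1\}$. On this set $\mu_r\le\bar\mu_r$, so $P_r(Y)\le\bar\mu_r(Y)\le\varepsilon_A(r)$. By (5), $\mu_p(Y)\le4\varepsilon_A(r)+2h$. Finally,

$$\{f_r=-1\}\subseteq\{f_{p,A}=-1\}\cup X\cup Y.$$

Whichever of (7) and (8) applies, the $\mu_p$-probability of this union is at most $4\varepsilon_A(p)+12\varepsilon_A(r)+36h$. The theorem follows from (6). □

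## 4. Learning and self-learning with arbitrary channels

The knowledge available to the designer is described by a *reference law* $\Lambda$, which is any finite or countable mixture of admissible laws. If $Q$ is known, one takes $\Lambda=Q$. Let $D_T$ be the relative entropy of the law of $\xi(1),\dots,\xi(T)$ under $Q$ with respect to their law under $\Lambda$.

Given the received vectors, define

$$\lambda_t(x)=\Lambda\big\{\xi(t)=x\ \big|\ \xi(s)\in\{y(s),-y(s)\}\text{ for all }s<t\big\},\qquad R_t=\tfrac12(\lambda_t+\bar\lambda_t).$$

If the condition has probability zero, let $\lambda_t$ be uniform. In all cases $\lambda_t$ is a mixture of laws $\mu_r$ with $r\in[\frac12,1]^n$. The law $R_t$ is a forecast of the next vector of votes, made without a teacher.

Our procedure chooses

$$r(t)\in\operatorname*{arg\,min}_{r\in[1/2,1]^n}\big\{\varepsilon^-(r)+3h(P_r,R_t)\big\}\tag{9}$$

by any fixed selection rule, and outputs $f_{r(t)}(y(t))$. The minimum exists by continuity.

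**Theorem 3.** *For every $n$, every admissible $Q$ and every $T$, procedure* (9) *satisfies*

$$N_{\rm self}\le1184\,N^-_{\rm teach}+144\,D_T.$$

*In particular, $N_{\rm self}\le1184\,N^-_{\rm teach}$ when $\Lambda=Q$.*

No attempt has been made to reduce the constants. We first show that the forecasts lose no more information than the teacher would have supplied.

**Lemma 2.** *For every admissible $Q$,*

$$\mathbb E\sum_{t=1}^T\mathrm{KL}(P_{p(t)}\|R_t)\le D_T+8N^-_{\rm teach}.$$

**Proof.** Assume $D_T<\infty$. Fix a noise sequence $\xi=(\xi(1),\dots,\xi(T))$ with $Q(\xi)>0$, so that also $\Lambda(\xi)>0$. The product $\prod_t2R_t(\xi(t))$ is the $\Lambda$-probability of the set of all $2^T$ sequences $(\pm\xi(1),\dots,\pm\xi(T))$. It is therefore at least $\Lambda(\xi)$. Since $Q(\xi)=\prod_t\mu_{p(t)}(\xi(t))$, we obtain

$$\sum_t\ln\frac{P_{p(t)}(\xi(t))}{R_t(\xi(t))}\le\ln\frac{Q(\xi)}{\Lambda(\xi)}+\sum_t\ln\Big(1+\frac{\bar\mu_{p(t)}(\xi(t))}{\mu_{p(t)}(\xi(t))}\Big).$$

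Take expectations under $Q$. Given the past noise, $p(t)$ and $R_t$ are fixed. The function $\ln(P_{p(t)}/R_t)$ is even, so its mean under $\mu_{p(t)}$ equals its mean under $P_{p(t)}$, which is $\mathrm{KL}(P_{p(t)}\|R_t)$. The right-hand side has expectation $D_T+\mathbb E\sum_tH(p(t))$. It remains to apply Theorem 1. □

**Proof of Theorem 3.** Condition on the past noise and write $p,r,R$ for $p(t),r(t),R_t$. We have $h(P_p,P_r)\le2h(P_p,R)+2h(P_r,R)$. By Theorem 2 and the choice (9),

$$\begin{aligned}\mu_p\{f_r=-1\}&\le8\varepsilon^-(p)+72h(P_p,R)+24\big[\varepsilon^-(r)+3h(P_r,R)\big]\\&\le32\varepsilon^-(p)+144h(P_p,R).\end{aligned}$$

Use $h\le\mathrm{KL}$, sum over $t$ and apply Lemma 2. The constant is $32+8\cdot144=1184$. □

For stationary channels, asymptotically nothing has to be known in advance. We use Ryabko's mixture over all Markov orders [14], restricted to admissible laws.

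**Theorem 4.** *There is a reference law, depending only on $n$, such that $D_T=o(T)$ for every stationary admissible $Q$. Thus one self-learning procedure satisfies $N_{\rm self}\le1184\,N^-_{\rm teach}+o(T)$ for each such $Q$.*

**Proof.** Consider the laws under which, for some $L$, the first $L$ noise vectors are independent and uniform, and afterwards $p(t)$ is a fixed function of the last $L$ noise vectors, with rational values in $[\frac12,1)^n$. There are countably many such laws. Let $\Lambda$ give each of them a positive weight.

Let $Q$ be stationary and admissible, and let $\eta_L$ be the conditional entropy of $\xi(L+1)$ given $\xi(1),\dots,\xi(L)$. The numbers $\eta_L$ decrease to a limit $\eta$, and the entropy of the first $T$ vectors is at least $T\eta$.

By stationarity, the law of $\xi(t)$ given its $L$ predecessors is the product law specified by the function $p(L+1)$, evaluated at those predecessors. Approximate the finitely many values of this function by rational vectors in $[\frac12,1)^n$. For any $\delta>0$ this gives a component $Q'$ of $\Lambda$ with

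$$-\mathbb E\ln Q'(\xi(1),\dots,\xi(T))\le Ln\ln2+T(\eta_L+\delta).$$

Hence $\limsup D_T/T\le\eta_L-\eta+\delta$, which can be made arbitrarily small. □

Nonstationary classes are treated in the same way. For example, let $p(1),\dots,p(T)$ be nonrandom and unknown, with at most $s$ changes of individual coordinates. Rounding each coordinate down to the grid $\frac12+\frac j{2T}$ costs at most $n$ in total relative entropy. There are at most $(T+1)^{n+s}(nT)^s$ rounded sequences. Sharing the weight $2^{-s-1}$ equally among them, for each $s\ge0$, gives $D_T=O((n+s)\ln(2nT))$ without knowledge of $s$.

## 5. Self-learning with many informative channels

By (2), the withheld channel costs only a constant factor when the reliabilities stay away from 1. We now show that the whole loss disappears as the system becomes more informative. For $\frac12<M<1$ and $K\ge1$ put

$$\Omega(M,K)=\Big\{p\in[\tfrac12,M]^n:\ \sum_i(2p_i-1)^2\ge K\Big\}.$$

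Almost all channels may be useless here, and the set of useful channels may change at every step.

**Theorem 5.** *Let $\Lambda$ be a reference law and let $\Omega$ be one of the two sets below. There is a self-learning procedure such that*

$$N_{\rm self}\le(1+\gamma)N_{\rm teach}+\gamma D_T$$

*for every $T$ and every admissible $Q$ under which $p(t)\in\Omega$ at all times. Here:*

1. *if $\Omega=\Omega(M,K)$, then $\gamma=C/K$, where $C$ depends only on $M$;*
2. *if $\Omega=[m,M]^n$ with $\frac12<m\le M<1$, then $\gamma=Ce^{-cn}$, where $C,c>0$ depend only on $m$ and $M$.*

The second set is the one on which Zuev and Ivanov [4, Theorem 8] estimate the optimal error probability. In this section $C$ denotes constants with the dependence just stated, possibly different at each occurrence, and $|\cdot|$ is the Euclidean norm.

We use two classical results. Hoeffding's inequality [15] states that, for independent signs $y_i$ and $x\ge0$,

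$$\Pr\Big\{\sum a_i(y_i-\mathbb Ey_i)\ge x\Big\}\le\exp\big(-x^2/(2|a|^2)\big).$$

The Berry–Esseen theorem [16] will be applied to a sum with standard deviation $\sigma$ whose independent terms each lie within $b$ of their means. It implies that the distribution function of the sum differs from the corresponding normal one by at most an absolute constant times $b/\sigma$.

For $p\in\Omega(M,K)$ put $\theta_i=2p_i-1$ and $F=\{y:\sum\theta_iy_i\ge|\theta|^2/2\}$. With $\tau=e^{-K/16}$, Hoeffding's inequality gives

$$\mu_p(F^c)\le\tau^2,\qquad\bar\mu_r(F)\le\tau^2\quad\text{for every }r\in[\tfrac12,1]^n.\tag{10}$$

**Lemma 3.** *There is $\beta_0>0$, depending only on $M$, with the following property. If $p,r\in\Omega(M,K)$ and $\beta=h(P_p,P_r)+\tau\le\beta_0$, then*

$$\mu_p\{f_r=-1\}\le(1+C\sqrt\beta)\,\varepsilon(p).$$

**Proof.** By (10) and the Cauchy–Schwarz inequality on $F$ and $F^c$, we have $\sum\sqrt{\mu_p\bar\mu_r}\le2\tau$. Subadditivity of the square root gives

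$$1-\tfrac12h(P_p,P_r)=\sum\sqrt{P_pP_r}\le\sum\sqrt{\mu_p\mu_r}+\sum\sqrt{\mu_p\bar\mu_r}.$$

Consequently

$$1-2\beta\le\prod_i\Big(\sqrt{p_ir_i}+\sqrt{(1-p_i)(1-r_i)}\Big)\le e^{-|p-r|^2/8},$$

since the $i$th factor is at most $1-\frac12(\sqrt{p_i}-\sqrt{r_i})^2$. The optimal weights $w$ for $p$ and $w'$ for $r$ therefore satisfy $\delta:=|w-w'|\le C\sqrt\beta\le1$, provided that $\beta_0$ is small. Assume $\delta>0$, as otherwise there is nothing to prove.

Put $v=(w-w')/\delta$, $V=\sum v_iy_i$ and $Z=\{f_p=1,\ f_r=-1\}$. On $Z$ we have $0\le S\le\delta V$, and so

$$2\sinh S\le2Se^{2S}e^{-|S|}\le2\delta e^{3V}e^{-|S|}.$$

By self-duality and (4),

$$\mu_p\{f_r=-1\}-\varepsilon(p)=\mu_p(Z)-\bar\mu_p(Z)\le2\delta B\,\mathbb E_0\big[e^{3V}e^{-|S|}\big].\tag{11}$$

Since $|v|=1$, we have $\mathbb E_0e^{3V}\le e^{9/2}$. Under the law with density proportional to $e^{3V}$, the $y_i$ are independent with variances at least $\cosh^{-2}3$. The weights are at most $W=\frac12\ln\frac M{1-M}$. By the Berry–Esseen theorem, under this law $S$ falls in any given unit interval with probability at most $C/(1+|w|)$. Summation over unit intervals gives

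$$\mathbb E_0\big[e^{3V}e^{-|S|}\big]\le\frac C{1+|w|}.$$

Under the uniform law, $|S|\le2|w|$ with probability at least $\frac34$. Integrating the inequality of Lemma 1 over $|x|\le2|w|+1$, we obtain

$$\tfrac34\le(4|w|+2)\,e^W\,\mathbb E_0e^{-|S|}.$$

By the last two inequalities and (4), the right-hand side of (11) is at most $C\delta\,\varepsilon(p)$. □

**Proof of Theorem 5.** For bounded $K$ in the first case, or bounded $n$ in the second, the assertion follows from Theorem 3 and (2). So let these parameters be large.

Write $\lambda=\lambda_t$ and $R=R_t$. It suffices to construct from $\lambda$ a self-dual function $f$ such that, for every $p\in\Omega$,

$$\mu_p\{f=-1\}\le(1+\gamma')\varepsilon(p)+\gamma'd,\qquad d=\mathrm{KL}(P_p\|R),\tag{12}$$

with $\gamma'$ of the required order. Indeed, by Lemma 2 and (2), the expected sum of the values of $d$ over all steps is at most $D_T+4N_{\rm teach}/(1-M)$.

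In both cases let $r\in\Omega$ minimize $h(P_r,R)$.

*1. First estimate.* If $h(P_r,R)\le\tau$, take $f=f_r$. Otherwise take $f=\operatorname{sign}(\lambda-\bar\lambda)$, with ties resolved by the first coordinate. Fix $p\in\Omega$.

If $h(P_r,R)\le\tau$ and $d\le\sqrt\tau$, then $h(P_p,P_r)\le4\sqrt\tau$. Lemma 3 gives (12) with $\gamma'=C\tau^{1/4}\le C/K$.

In the two remaining situations put $X=F\cap\{f=-1\}$.

- If $h(P_r,R)>\tau$, then $d\ge h(P_p,R)>\tau$. On $X$ we have $\lambda\le\bar\lambda$, so $R(X)\le\bar\lambda(F)\le\tau^2$ by (10).
- If $h(P_r,R)\le\tau$ and $d>\sqrt\tau$, then $P_r(X)\le\bar\mu_r(F)\le\tau^2$. By (3), $R(X)\le2\tau^2+2\tau\le4\tau$.

In both situations $d>\tau$ and $R(X)\le4\sqrt\tau\,d$. By Jensen's inequality, $\sum P\psi\le\mathrm{KL}(P\|R)+\ln\sum Re^\psi$ for every function $\psi$. Take $P=P_p$ and $\psi=\frac K{32}1_X$. Since $e^{K/32}=\tau^{-1/2}$,

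$$\frac K{32}P_p(X)\le d+\tau^{-1/2}R(X)\le5d.$$

Hence

$$\mu_p\{f=-1\}\le\tau^2+2P_p(X)\le\Big(\tau+\frac{320}K\Big)d\le\frac{336}K\,d,$$

which proves (12).

*2. Second estimate.* Always take $f=f_r$. Its weights lie between two positive constants. Hoeffding's inequality therefore gives $\mu_p\{f=-1\}\le e^{-2c_1n}$ for all $p\in\Omega$, with $c_1=c_1(m,M)>0$.

If $d\ge e^{-c_1n}$, this probability is at most $e^{-c_1n}d$. Otherwise $h(P_p,P_r)\le4h(P_p,R)\le4e^{-c_1n}$, and Lemma 3 applies with $K=n(2m-1)^2$. In either situation (12) holds with $\gamma'=Ce^{-cn}$. □

When $\Lambda=Q$, a single rule satisfies all the bounds of Theorems 3 and 5. For independent equiprobable symbols, the sign of $\lambda_t(y(t))-\lambda_t(-y(t))$ is a most probable value of $z(t)$ given the received vectors. This rule is therefore at least as good as each procedure constructed above.

If $p(t)$ depends only on the last $L$ noise vectors, this rule is computed by the usual forward recursion over the $2^L$ values of the last $L$ symbols. One step takes $O(2^L)$ evaluations of $p(t)$ and $O(n2^L)$ arithmetic operations.

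## 6. Examples of unavoidable loss

In this section the symbols are independent and equiprobable. The lower bounds hold for all self-learning procedures, including randomized ones which know $Q$.

The first example shows that $N^-_{\rm teach}$ cannot be replaced by $N_{\rm teach}$ in Theorem 3, whatever the constant.

**Theorem 6.** *Let $n\ge2$ and $0<\delta<1$. Let each channel, independently and once for all, be useless (reliability $\frac12$) with probability $\delta$ and perfect otherwise. Put $\alpha_0=\delta^n$ and $\alpha_1=n(1-\delta)\delta^{n-1}$. Then, as $T\to\infty$,*

$$\frac{N_{\rm teach}}T\to\frac{\alpha_0}2,\qquad\frac{N^-_{\rm teach}}T\to\frac{\alpha_0+\alpha_1}2,$$

*while every self-learning procedure has $N_{\rm self}/T\ge\alpha_0/2+\alpha_1/4$.*

**Proof.** The numbers $\alpha_0$ and $\alpha_1$ are the probabilities of having no perfect channel and exactly one. A useless channel eventually errs, while the conditional reliability of a channel with no errors tends to 1. So $p(t)$ tends almost surely to the true vector of reliabilities, and the two limits follow by continuity.

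Tell the self-learning procedure the number of perfect channels. If there is none, its error probability is $\frac12$. If there is exactly one, the received vectors are independent and uniform whichever channel it is. The conditional mean of $z(t)$ is then $\frac1n\sum_iy_i(t)$, and the error probability is at least

$$\tfrac12\Big(1-\mathbb E_0\Big|\frac1n\sum_iy_i\Big|\Big)\ge\tfrac14.$$

The last inequality holds because $\frac1n\sum y_i$ is the average of $(y_i+y_j)/2$ over all pairs $i<j$. □

In this system $N_{\rm self}$ is asymptotically at least half of $N^-_{\rm teach}$, while its limiting ratio to $N_{\rm teach}$ is unbounded as $\delta\to0$.

The same system shows that it is not enough to feed the decisions back in place of the teacher. Let $n$ be odd, and run the optimal procedure with a teacher on its own decisions, resolving ties by a coin. Its first decision is a majority vote, which is wrong with probability $(\delta(2-\delta))^{n/2+o(n)}$ [4, Theorem 5]. After such an error every perfect channel has weight zero forever, and all later decisions are guesses. Theorem 3 gives the exponentially smaller limiting error rate $\delta^{n+o(n)}$.

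The second example shows that the order $1/K$ in Theorem 5 is exact.

**Theorem 7.** *For every $M\in(\frac12,1)$ there is $c>0$ with the following property. For each $K\ge5$ there are $n$ and an admissible law with $p(t)\in\Omega(M,K)$ at all times, such that every self-learning procedure has*

$$\liminf_{T\to\infty}\frac{N_{\rm self}}{N_{\rm teach}}\ge1+\frac cK.$$

**Proof.** Put $\theta=2M-1$. Let $k$ be the least even integer with $k\theta^2\ge K$, and let $\ell=k+4$. Take $2^\ell$ groups of $k$ channels, named by the strings of $\ell$ signs. At each time one group is active. Its channels have reliability $M$, and all the others have reliability $\frac12$.

Call a step a *tie* if the votes of the active group sum to zero. At each tie, record the noise value of the first channel of that group. After $\ell$ ties a new cycle begins, in which the active group is the one named by the recorded string. The first active group is fixed. This law is admissible.

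Ties occur independently with a constant probability $\pi$. The error probability with a teacher is also a constant $\varepsilon$. Hoeffding's inequality and a comparison of successive binomial probabilities give

$$\varepsilon\le e^{-K/2}<\tfrac18,\qquad\varepsilon\le\pi\sum_{j\ge0}\Big(\frac{1-M}M\Big)^j\le\frac\pi\theta.$$

Tell the self-learning procedure, at each time, which groups were active at all earlier times. Consider the first step of a new cycle. At a tie the noise vectors $y$ and $-y$ are equally probable, and the signs recorded in the cycle just ended have not yet affected any reliability. Given the information of the procedure about the past, the new active group is therefore uniform.

Let $\lambda$ be the resulting conditional law of the noise. Under the uniform law, the density $2^n\lambda$ is the average of $2^\ell$ independent variables, each with mean 1 and second moment $(1+\theta^2)^k\le2^k$. Hence

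$$\sum_y|\lambda(y)-2^{-n}|\le2^{(k-\ell)/2}=\tfrac14.$$

The error probability at this step is at least $\frac12-\frac14\sum|\lambda-\bar\lambda|\ge\frac38>\varepsilon+\frac14$. At every other step it is at least $\varepsilon$.

The expected number of cycles up to time $T$ is $T\pi/\ell+O(1)$. The lower limit of the ratio is thus at least

$$1+\frac\pi{4\ell\varepsilon}\ge1+\frac\theta{4\ell}.$$

Since $\ell\le K/\theta^2+6$, the theorem follows. □

Neither condition in Definition 1 can simply be dropped. Suppose that reliabilities below $\frac12$ are allowed. Then a uniform first noise vector can decide, by its first coordinate, whether all channels are always right or always wrong afterwards, and only a teacher reveals which. Suppose instead that arbitrary dependence is allowed. Then duplicating each channel in Theorem 6 makes the withholding of one channel harmless, while the lower bound for self-learning remains.

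## 7. Conclusions

The question was how much reliability is lost without a teacher when the channels change. For independent channels which are no worse than guessing, the loss is at most one channel and an absolute constant factor (Theorem 3), and the loss of that channel can occur (Theorem 6). If no channel is nearly perfect, the worst-case relative loss has the exact order $1/K$ (Theorems 5 and 7). It is exponentially small in $n$ if, in addition, every reliability stays away from $\frac12$. None of these bounds depends on the speed or the memory of the variation. For stationary systems, the upper bounds hold asymptotically without knowledge of the noise law (Theorem 4).

Two questions remain open. Our procedures are efficient for a known law with short memory, and we claim no efficient algorithm in general. We also do not know the price of self-learning when a common hidden cause changes the reliabilities of several channels at once, since such systems need not satisfy Definition 1.
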